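\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\newtheorem{state}{Statement}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the relationship between short distances, anticliques and clusters in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that among any $k+1$ points of a subset of Hilbert space some two are at distance at most $1$. How many balls of radius $r<1$ are needed to cover the set, independently of its dimension? For $k\gs2$ and $r\ls1/\sqrt2$ no bound exists. For fixed $1/\sqrt2<r<1$ and $k\to\infty$ we show that the worst-case number lies between $k^{\gamma-o(1)}$ and $k^{\gamma+2+o(1)}$, where $\gamma=1/(8r^2-4)$. The exponent is always greater than $1$, and it tends to $1$ as $r\to1$. The same exponents relate the probability of a short distance to the largest measure of a cluster. No gap in the distance distribution is assumed. As a consequence, for every $D>1$, any $n$ points of Hilbert space contain $n^{c(D)}$ points, with $c(D)>0$, that form an ultrametric up to distortion $D$.

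\textit{Keywords}: clustering, Hilbert space, distance distribution, anticlique, packing and covering, Jung's theorem, ultrametric.
\end{abstract}

\section{Introduction}

Metric methods of data analysis rest on the expectation that objects with many small mutual distances gather into a few compact groups. Pushnyakov \cite{P1} proved a theorem of this kind for an arbitrary compact metric space with a measure. Take the unit of length as the scale. Suppose that few distances lie in $(1,3]$, and that few $(k+1)$-tuples are \textit{anticliques}, that is, have all their distances greater than $1$. Then $k$ separated clusters of diameter $2$ carry almost all the measure. The estimate was refined in \cite{P2}.

The diameter $2$ comes from the triangle inequality. It is the same loss as in the elementary comparison of packing and covering numbers: unit balls around a maximal anticlique cover the space. Data, however, usually lie in a Euclidean space of high dimension. There Jung's theorem puts a set of diameter $1$ into a ball of radius $1/\sqrt2$; for a single cluster this Euclidean gain is also discussed in \cite{P0}. We study the following question: what is the price, in the number of clusters or in their measure, of making the radius smaller than $1$?

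Volume arguments give a price exponential in the dimension. We look for one that does not depend on the dimension. Let $N(k,r)$ be the number of balls of radius $r$ needed, in the worst case, to cover a subset of Hilbert space with no anticlique of $k+1$ points. For $k\gs 2$ it is finite exactly when $r>1/\sqrt2$. For fixed $1/\sqrt2<r<1$ we prove
$$
k^{\gamma_-(r)-o(1)}\ls N(k,r)\ls k^{\gamma_+(r)+o(1)},\qquad k\to\infty,
$$
with explicit exponents that satisfy
\begin{equation}
\max\left\{1,\frac1{8r^2-4}\right\}<\gamma_-(r),\qquad
\gamma_+(r)\ls\min\left\{\frac1{8r^2-4}+2,\ \frac{r^2}{2r^2-1}\right\}
\label{eq:summary}
\end{equation}
(Theorem~\ref{th:cover}). Thus the exponent is found up to an additive error of $2$, and the ratio of the two bounds tends to $1$ at both ends of the interval. In particular, $O(k)$ balls do not suffice for any fixed $r<1$. We do not determine the exact exponent.

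The same exponents describe what the distance distribution alone guarantees (Theorem~\ref{th:measure}). If two independent points are within distance $1$ with probability $p$, then some ball of radius $r$ has measure at least $p^{\gamma_+(r)+o(1)}$ as $p\to0$. On the other hand, it can happen that every set of diameter $2r$ has measure at most $p^{\gamma_-(r)-o(1)}$.

We apply these results to hierarchical clustering. Bartal, Linial, Mendel and Naor \cite{BLMN} found a phase transition at distortion $2$. For $D>2$ every $n$-point metric space has a subset of polynomial size that is an ultrametric up to distortion $D$, while for $D<2$ only logarithmic size can be guaranteed. Theorem~\ref{th:ultra} shows that subsets of Hilbert space have no such transition.

That $N(k,r)$ is finite for $r>1/\sqrt2$ can also be obtained by the methods of core-sets \cite{BHI} and of dimension-free Helly theorems \cite{ABMT}. To our knowledge, the estimates of the exponent are new. Several ingredients are borrowed. Section~\ref{sec:neighbours} combines dependent random choice \cite{FS} with linear estimation. Section~\ref{sec:pair} adapts the alternative between dense caps and random caps from data-dependent hashing \cite{AR}. Section~\ref{sec:cover} uses the double sampling proof of the $\eps$-net theorem \cite{HW}. Section~\ref{sec:example} joins a transport inequality \cite{BBG} to the method of Kleitman and Winston \cite{KW}. We first treat finite sets and measures, and pass to the general case in Section~\ref{sec:general}.

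\section{Statement of the problem}

Let $H$ be a real separable infinite-dimensional Hilbert space; it contains every $\R^d$. By $B(z,r)$ we denote the closed ball with centre $z\in H$. A \textit{$c$-cluster} is a Borel set of diameter at most $c$. An ordered pair $(x,y)$ is a \textit{short edge} if $\|x-y\|\ls1$, the case $x=y$ included. An \textit{anticlique of order $k$} is a set of $k$ points with all mutual distances greater than $1$.

\begin{dfn}
For a finite Borel measure $\mu$ on $H$ put
$$
e(A,B)=(\mu\times\mu)\{(x,y)\in A\times B\colon\|x-y\|\ls1\},\qquad Q(r)=\sup_{z\in H}\mu(B(z,r)).
$$
Let $N(k,r)\ls\infty$ be the least $N$ such that every subset of $H$ without anticliques of order $k+1$ is covered by $N$ balls of radius $r$.
\end{dfn}

The model example consists of $k$ distant points of equal mass. Here $e(H,H)=Q(r)=1/k$, and $k$ balls are needed. For $r=1$ nothing worse can happen: $N(k,1)=k$, and $Q(1)\gs e(H,H)$ for every probability measure. By Jung's theorem, $N(1,1/\sqrt2)=1$. Already for $k=2$ this radius is too small.

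\begin{state}
Let $\delta>0$ and $c<\sqrt2$.
\begin{enumerate}
\item There is a finite set without anticliques of order $3$ such that every ball of radius $1/\sqrt2$ contains at most a fraction $\delta$ of its points.
\item There is a probability measure on a compact set without anticliques of order $3$ such that every $c$-cluster has measure at most $\delta$.
\end{enumerate}
\label{st:threshold}
\end{state}
\begin{proof}
1. For arbitrarily large $D$ there are triangle-free $D$-regular graphs whose adjacency matrix $M$ has norm at most $\Lambda=2\sqrt D$ on vectors with zero sum \cite{LPS}. Let $n$ be the number of vertices and $J$ the all-ones matrix. The matrix $J-I+M/\Lambda$ has zero diagonal and is negative semidefinite on vectors with zero sum. Hence it is the matrix of squared distances of $n$ points of $H$. Distances greater than $1$ correspond to edges of the graph, so there is no anticlique of order $3$.

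Let $s$ of the points induce a subgraph of average degree $\bar d$. Their mean squared distance over all $s^2$ ordered pairs is $1+(\bar d/\Lambda-1)/s$. If they lie in a ball of radius $1/\sqrt2$, this mean is at most $1$, so $\bar d\ls\Lambda$. The bound on $M$ gives $\bar d\gs Ds/n-\Lambda$. Therefore $s/n\ls4/\sqrt D$.

2. For odd $q$ define $R$ by $2R^2(1+2^{-q})=1$, and take $q$ so large that $2R>c$. Map the unit sphere of $\R^d$ into $H$ by $\varphi(u)=Ru^{\otimes q}$. Then $\|\varphi(u)-\varphi(v)\|^2=2R^2(1-\ip uv^q)$, which exceeds $1$ only when $\ip uv<-1/2$. Three unit vectors cannot satisfy this pairwise. If $\varphi(A)$ is a $c$-cluster, the distance between $A$ and $-A$ is bounded below by a positive number independent of $d$. By concentration on the sphere, the normalized measure of $A$ is at most $\delta$ for large $d$.
\end{proof}

From now on $1/\sqrt2<r<1$. The exponents announced in the introduction are
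\begin{equation}
\gamma_-(r)=\sup_{0<\lambda<1}\frac{\ln\left(\frac1{2r^2}+\frac{\lambda}{1-\lambda^2}\right)}{-\ln(1-\lambda^2)},\qquad
\gamma_+(r)=\min\left\{2+\left\lfloor\frac1{8r^2(2r^2-1)}\right\rfloor,\ \frac{r^2}{2r^2-1}\right\}.
\label{eq:gamma}
\end{equation}
Note that $g<\gamma_-(r)$ if and only if, for some $\lambda\in(0,1)$,
\begin{equation}
(1-\lambda^2)^{-g}<\frac1{2r^2}+\frac{\lambda}{1-\lambda^2}.
\label{eq:lambda}
\end{equation}

\begin{state}
The inequalities~(\ref{eq:summary}) hold.
\end{state}
\begin{proof}
Put $u=2r^2-1\in(0,1)$. The bound on $\gamma_+$ follows from $8r^2(2r^2-1)\gs4u$. For $g=1$ condition~(\ref{eq:lambda}) says that $\lambda>u$, so $\gamma_->1$. It remains to consider $g=1/(4u)>1$. Take $\lambda=2u$. By Bernoulli's inequality,
$$
(1-\lambda^2)^{-g}\ls\frac1{1-u}=\frac1{1+u}+\frac{2u}{1-u^2}<\frac1{1+u}+\frac{2u}{1-4u^2},
$$
which is~(\ref{eq:lambda}).
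\end{proof}

In the next two sections $\mu$ has finite support, $\mu(H)\ls1$ and $e(H,H)\gs p>0$. All maxima over sets are taken over nonempty subsets of the support.

\section{Lower bound for the measure of a ball}
\label{sec:neighbours}

We estimate the position of a point from $t$ of its random neighbours, and use the estimate as the centre of a ball.

\begin{state}
Let $t\gs2$ be an integer, $r_t^2=\frac14\left(1+\sqrt{t/(t-1)}\right)$ and $r>r_t$. Then
$$
Q(r)\gs2^{1-t}\left(1-r_t^2/r^2\right)p^t.
$$
The condition $r>r_t$ is equivalent to $t-1>1/(8r^2(2r^2-1))$.
\label{st:neighbours}
\end{state}
\begin{proof}
The last assertion follows from the identity $8(t-1)r_t^2(2r_t^2-1)=1$.

Choose $A$ maximizing $e(A,A)/\mu(A)$. Put $m=\mu(A)$, $w=e(A,A)$ and $\deg x=\mu(A\cap B(x,1))$. Then $w/m\gs p$. Deleting $x$ from $A$ removes edges of measure at most $2\mu(x)\deg x$. By maximality, $\deg x\gs w/(2m)$ for all $x\in A$.

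Consider the Markov chain on $A$ that moves from $x$ to $y\in A\cap B(x,1)$ with probability $\mu(y)/\deg x$. It is reversible with respect to $\nu(x)=\mu(x)\deg x/w$. Let $\varphi_j$ be an orthonormal eigenbasis of $L^2(\nu)$, with eigenvalues $\lambda_j\in[-1,1]$. Write $x=\sum_j\varphi_j(x)v_j$ for $x\in A$, where $v_j\in H$. Let $X$ have law $\nu$, and let $Y_1,\dots,Y_t$ be conditionally independent single steps from $X$. Then
\begin{equation}
2\sum_j(1-\lambda_j)\|v_j\|^2=\E\|X-Y_1\|^2\ls1.
\label{eq:energy}
\end{equation}
Define
$$
Z=z(Y_1,\dots,Y_t)=\sum_j\frac{\lambda_j}{1+(t-1)\lambda_j^2}\sum_{i=1}^t\varphi_j(Y_i)\,v_j.
$$
We have $\E\varphi_j(X)\varphi_l(Y_1)=\lambda_j\delta_{jl}$ and $\E\varphi_j(Y_1)\varphi_l(Y_2)=\lambda_j^2\delta_{jl}$. Expanding the square gives
$$
\E\|X-Z\|^2=\sum_j\frac{1-\lambda_j^2}{1+(t-1)\lambda_j^2}\|v_j\|^2.
$$
The quadratic $2r_t^2(1+(t-1)\lambda^2)-(1+\lambda)$ has zero discriminant, so it is nonnegative. With~(\ref{eq:energy}) this yields $\E\|X-Z\|^2\ls r_t^2$. Hence $\Prob(\|X-Z\|\ls r)\gs1-r_t^2/r^2$.

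The law of $(X,Y_1,\dots,Y_t)$ has density at most $w^{-1}(2m/w)^{t-1}$ with respect to $\mu^{t+1}$ on $A^{t+1}$. Integrating first over $x$, we obtain
$$
\Prob(\|X-Z\|\ls r)\ls w^{-1}(2m/w)^{t-1}m^tQ(r)\ls2^{t-1}p^{-t}Q(r).
$$
Comparing the two bounds proves the statement.
\end{proof}

\section{Lower bound for radii close to one}
\label{sec:pair}

Statement~\ref{st:neighbours} never gives an exponent below $2$. To go further we pass to a pair of sets that is extremal for a fractional power of the measure. Fix $g>r^2/(2r^2-1)$ and put $\theta=2-1/g$. Then $1<1/r^2<\theta<2$. In this section $C$ denotes constants depending only on $r$ and $g$, and $\ell=\ln\ln(16/p)\gs1$.

\begin{state}
There is a set $S$ of positive measure, contained in a ball of radius $C\ell$, with $e(S,S)\gs C^{-1}p\,\mu(S)^\theta$.
\label{st:local}
\end{state}
\begin{proof}
Choose $A$ maximizing $e(A,A)/\mu(A)^\theta$. Put $m=\mu(A)$ and $w=e(A,A)\gs pm^\theta$. Let $S\subset A$ have measure $\sigma m$. Maximality gives
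$$
e(S,S)\ls w\sigma^\theta,\qquad w-2e(S,A)\ls e(A\setminus S,A\setminus S)\ls w(1-\sigma).
$$
In particular $e(S,A)\gs w\sigma/2$.

Take $x\in A$ with $\mu(A\cap B(x,1))\gs w/m$. Put $S_j=A\cap B(x,j)$ and $\sigma_j=\mu(S_j)/m$. Then $\sigma_1\gs w/m^2\gs p$, and
$$
w\sigma_{j+1}^\theta\gs e(S_{j+1},S_{j+1})\gs e(S_j,A)\gs w\sigma_j/2.
$$
By induction, $\ln(1/\sigma_j)\ls\theta^{1-j}\ln(1/p)+(\ln2)/(\theta-1)$. So $\sigma_j\gs C^{-1}$ for some $j\ls C\ell$, and we take $S=S_{j+1}$.
\end{proof}

\begin{state}
$Q(r)\gs p^g\exp(-C\ell^2)$.
\label{st:pair}
\end{state}
\begin{proof}
\textit{Choice of constants.} Fix $\lambda\in(0,1)$ with $1/\theta<(1+\lambda)/2<r^2$. For $\tau>0$ let $q$ be the probability that a standard normal variable is at least $\tau$. Let $q_2$ be the infimum of $\Prob(\xi_1,\xi_2\gs\tau)$ over jointly normal standard variables with correlation at least $\lambda$. The independent events $(\xi_1+\xi_2)/2\gs\tau+1$ and $|\xi_1-\xi_2|\ls2$ show that $q_2\gs\exp(-\tau^2/(1+\lambda)-O(\tau))$ as $\tau\to\infty$. Since $q\ls\exp(-\tau^2/2)$, we can fix $\tau$ so that
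\begin{equation}
q_2>8(10q)^\theta.
\label{eq:tau}
\end{equation}
Next fix $\eta>0$ with two properties. First, $(1+\lambda)(1+4\eta^2)\ls2r^2$. Second, for such $\xi_1,\xi_2$,
\begin{equation}
\Prob(\xi_3\gs\tau\mid\xi_1,\xi_2\gs\tau)\ls2q
\label{eq:triple}
\end{equation}
whenever $\xi_3$ is a third jointly normal standard variable whose correlations with $\xi_1,\xi_2$ are at most $2\eta$ in absolute value. This is possible because the probabilities involved are continuous on the compact set of correlation matrices. Finally fix $L$ with $32\exp(-L\eta^2)\ls q$.

\textit{The extremal pair.} Let $R_A$ be the radius of the smallest ball containing $A$. Choose $A$ and $B$ maximizing
\begin{equation}
\frac{e(A,B)}{\max\{\mu(A),\mu(B)\}^\theta}\exp\left(-LR_A^2-LR_B^2\right).
\label{eq:score}
\end{equation}
Put $w=e(A,B)$ and $m=\max\{\mu(A),\mu(B)\}$. Comparison with the pair $(S,S)$ of Statement~\ref{st:local} gives $w\gs Pm^\theta$, where $P=p\exp(-C\ell^2)$. Since $w\ls m^2$, we have $m\gs P^g$, and so
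\begin{equation}
w/m\gs Pm^{\theta-1}\gs P^g.
\label{eq:degree}
\end{equation}

Below an edge means a short edge $(x,y)\in A\times B$, and $A$ and $B$ are treated as disjoint copies. Let $a$ and $b$ be the centres of their smallest balls. Write $x'=x-a$ for $x\in A$, and $y'=y-b$ for $y\in B$. For a unit vector $u$, the cap $\{x\in A\colon\ip{x'}u\gs\eta\}$ lies in a ball of squared radius $R_A^2-\eta^2$ around $a+\eta u$. By maximality of~(\ref{eq:score}), the edges starting in the cap have measure at most $w\exp(-L\eta^2)$. The same holds for $-u$ and for $B$. Say that an edge is \textit{aligned} with $u$ if $|\ip{x'}u|>\eta$ or $|\ip{y'}u|>\eta$. We have shown that the edges aligned with any given $u$ have measure at most $qw/8$.

\textit{Three classes of edges.} The first class consists of the edges with
$$
\min\{\|x'\|,\ \|y'\|,\ \|x'-\lambda y'\|,\ \|y'-\lambda x'\|\}\ls r.
$$
In each of the four cases, fixing one end confines the other to a ball of radius $r$. So the class has measure at most $4mQ(r)$. If its measure is at least $w/4$, the statement follows from~(\ref{eq:degree}). Suppose that it is less than $w/4$.

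The second class consists of the edges with $\|x'-y'\|^2>1+4\eta^2$. Let $u$ be a unit vector such that $a-b$ is a multiple of $u$. The vectors $x'-y'$ and $x-y$ have the same component orthogonal to $u$. Hence every edge of this class is aligned with $u$, and the class has measure at most $w/4$.

For $z\in A\sqcup B$ with $z'\ne0$ put $\hat z=z'/\|z'\|$. Call $z$ \textit{exceptional} for an edge if the edge is aligned with $\hat z$. The measure of the exceptional points, averaged over the edges, is at most $2m\cdot q/8$. The third class consists of the edges for which this measure exceeds $qm$. By Markov's inequality it has measure at most $w/4$.

Let $\mathcal E$ be the set of remaining edges; its measure is at least $w/4$. For an edge of $\mathcal E$ the left side of the identity
$$
(1+\lambda)\|x'-y'\|^2-\|x'-\lambda y'\|^2-\|y'-\lambda x'\|^2=(1-\lambda)\left(\lambda\|x'\|^2+\lambda\|y'\|^2-2\ip{x'}{y'}\right)
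$$
is negative. Therefore $\ip{\hat x}{\hat y}\gs\lambda$. Moreover $\|x'\|,\|y'\|>r>1/2$. So $|\ip{\hat z}{\hat x}|,|\ip{\hat z}{\hat y}|\ls2\eta$ for every non-exceptional $z$ with $z'\neq0$.

\textit{A random cap.} Let $G$ be a standard Gaussian vector in the span of all the $\hat z$. Let $A'\subset A$ and $B'\subset B$ consist of the points with $z'\ne0$ and $\ip G{\hat z}\gs\tau$. An edge of $\mathcal E$ lies in $A'\times B'$ with probability at least $q_2$. Given this event, by~(\ref{eq:triple}) the expectation of $\mu(A')+\mu(B')$ is at most $qm+2q\cdot2m=5qm$. So with conditional probability at least $1/2$ the event $\Omega=\{\mu(A')+\mu(B')\ls10qm\}$ occurs. Summing over $\mathcal E$, we get
$$
\E\left[e(A',B')\mathbf 1_\Omega\right]\gs q_2w/8.
$$
Passing to subsets does not increase the radii. So on $\Omega$ the maximality of~(\ref{eq:score}) gives $e(A',B')\ls(10q)^\theta w$. This contradicts~(\ref{eq:tau}).
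\end{proof}

\section{Upper bound for the number of balls}
\label{sec:cover}

Removing heavy balls greedily costs a factor $\ln|X|$, and the usual $\eps$-net theorem costs a factor equal to the dimension. A small increase of the radius avoids both.

\begin{state}
Let $0<r'<r\ls1$. Let $X\subset H$ be finite, and suppose that $Q(r')\gs\delta>0$ for every probability measure on $X$. Then $X$ is covered by $C\delta^{-1}\ln(2/\delta)$ balls of radius $r$, where $C$ depends only on $r$ and $r'$.
\label{st:net}
\end{state}
\begin{proof}
Balls cut out finitely many subsets of $X$. By the minimax theorem there is a finitely supported probability measure $\pi$ on $H$ with $\pi(B(x,r'))\gs\delta$ for all $x\in X$. We show that $M$ independent points with law $\pi$ can serve as centres.

Put $T=\lceil(30/(r^2-r'^2))^2\rceil$. We claim that for any $z_1,\dots,z_{2M}\in H$ there is a family $\mathcal F$ of at most $(4M+1)^{T+1}$ sets of indices with the following property. If $B(x,r')$ contains some $z_i$, then for some $F\in\mathcal F$
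\begin{equation}
\{i\colon z_i\in B(x,r')\}\subset F\subset\{i\colon z_i\in B(x,r)\}.
\label{eq:sandwich}
\end{equation}
Indeed, move the origin to one of the $z_i$ in $B(x,r')$, and discard the points of norm greater than $2$. For the remaining points put $\tilde z=(z,\|z\|^2,1)$, and let $v=(2x,-1,\frac{r^2+r'^2}2-\|x\|^2)$. Then $\|\tilde z\|\ls5$, $\|v\|\ls3$ and $\ip v{\tilde z}=\frac{r^2+r'^2}2-\|z-x\|^2$. Thus $v$ separates the points inside $B(x,r')$ from those outside $B(x,r)$, with margin $(r^2-r'^2)/2$. By the perceptron convergence theorem \cite{Nov}, they are also strictly separated by a sum of at most $T$ vectors $\pm\tilde z_i$. The origin and this sum determine $F$, which proves the claim.

Now draw $z_1,\dots,z_{2M}$ independently from $\pi$, with $M\delta\gs8$. Suppose that some $x\in X$ is not within distance $r$ of any of the first $M$ points. By Chebyshev's inequality, with conditional probability at least $1/2$ the ball $B(x,r')$ contains at least $\delta M/2$ of the last $M$ points. By~(\ref{eq:sandwich}), some $F\in\mathcal F$ of size at least $\delta M/2$ then lies entirely in the second half. Under a random permutation of the sample, a fixed such $F$ does so with probability at most $2^{-\delta M/2}$. Hence the first $M$ points fail with probability at most $2(4M+1)^{T+1}2^{-\delta M/2}$. This is less than $1$ for some $M\ls C\delta^{-1}\ln(2/\delta)$.
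\end{proof}

\section{Lower bound for the number of balls}
\label{sec:example}

Our example is a random subset of a Euclidean ball. The largest anticlique of the whole ball is the subject of an open packing problem. For a sparse random subset we can control the anticliques, because every set of not too small volume contains many short edges.

We use the dimensional form of Talagrand's transport inequality \cite{BBG} (see also \cite{BGG}) in the following special case. If $X$ is uniform on a bounded Borel set $U\subset\R^d$ and $G$ is a standard Gaussian vector, then there is a coupling with
\begin{equation}
\E\ip XG\gs d\,(\vol U)^{1/d}/\sqrt{2\pi \mathrm e}.
\label{eq:transport}
\end{equation}

\begin{state}
Let $0<s\ls R$, $0<\lambda<1$ and $2R^2-2\lambda s^2<1$. There are numbers $\beta_d=(1-\lambda^2)^{d/2}\exp(-o(d))$ with the following property. If $U\subset B(0,R)\subset\R^d$ is Borel and $\vol U\gs\vol B(0,s)$, then two independent uniform points of $U$ form a short edge with probability at least $\beta_d$.
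\label{st:saturation}
\end{state}
\begin{proof}
The right side of~(\ref{eq:transport}) is at least $(1-o(1))s\sqrt d$. Let $G$ and $G'$ be standard Gaussian vectors with correlation $\lambda$ in each coordinate. Generate $X$ from $G$ and $Y$ from $G'$, conditionally independently, by the coupling of~(\ref{eq:transport}). Expand $f(G)=\E(X\mid G)$ into its Hermite components $f_j$ of degree $j$. Then
$$
\E\ip XY=\sum_{j\gs0}\lambda^j\,\E\|f_j(G)\|^2\gs\lambda\,\E\|f_1(G)\|^2\gs\frac\lambda d\left(\E\ip XG\right)^2\gs\lambda s^2-o(1).
$$
Here we used $\E\ip XG=\E\ip{f_1(G)}G$ and the Cauchy--Schwarz inequality. So for large $d$ we have $\E\|X-Y\|^2\ls1-2\kappa$, where $\kappa>0$ does not depend on $d$ or $U$. Hence $(X,Y)$ is short with probability at least $2\kappa$.

Consider the logarithm of the density of $(G,G')$ with respect to the product of its marginals. It is a sum of $d$ independent identically distributed terms with mean $-\frac12\ln(1-\lambda^2)$ and finite variance. For large $d$ it exceeds its mean by $d^{2/3}$ with probability at most $\kappa$. Discard this event and replace $(G,G')$ by an independent pair. Then $X$ and $Y$ become independent, and they form a short edge with probability at least $\kappa(1-\lambda^2)^{d/2}\exp(-d^{2/3})$.
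\end{proof}

\begin{state}
Let $1<g<\gamma_-(r)$, let $\lambda$ satisfy~(\ref{eq:lambda}), and put $K=(1-\lambda^2)^{-d/2}$. Let $\mu$ be the uniform probability measure on the ball $B(0,R)\subset\R^d$, where $R^2=r^2(1-\lambda^2)^{-g}$. Then, as $d\to\infty$:
\begin{enumerate}
\item $e(H,H)\gs K^{-1-o(1)}$, and every $2r$-cluster has measure at most $K^{-g}$;
\item with probability tending to $1$, a sample of $n=\lfloor K^g\rfloor$ independent points has no anticlique of order greater than $K^{1+o(1)}$, and covering it requires at least $K^{g-o(1)}$ balls of radius $r$.
\end{enumerate}
\label{st:example}
\end{state}
\begin{proof}
Put $s^2=r^2/(1-\lambda^2)$ and $\sigma=(s/R)^d=K^{1-g}$. Condition~(\ref{eq:lambda}) says that $2R^2-2\lambda s^2<1$. By Statement~\ref{st:saturation}, with $\beta=\beta_d=K^{-1-o(1)}$,
\begin{equation}
e(U,U)\gs\beta\mu(U)^2\quad\text{whenever }\mu(U)\gs\sigma.
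\label{eq:saturation}
\end{equation}
By the isodiametric inequality a $2r$-cluster has measure at most $(r/R)^d=K^{-g}$. This proves the first part.

\textit{Anticliques.} For a set $U$ with $\mu(U)>2\sigma$ put
$$
U^-=\{x\in U\colon\mu(U\cap B(x,1))<\beta\mu(U)/2\}.
$$
Then $\mu(U^-)\ls\mu(U)/2$, since otherwise $U^-$ would violate~(\ref{eq:saturation}).

Given an anticlique $I$ in the sample, start with $U=B(0,R)$ and repeat the following step while $\mu(U)>2\sigma$. If $I\cap U\subset U^-$, replace $U$ by $U^-$. Otherwise select a point $x\in(I\cap U)\setminus U^-$ and replace $U$ by $U\setminus B(x,1)$. The unselected points of $I$ stay in $U$. Each step multiplies $\mu(U)$ by at most $1-\beta/2$, so there are at most $h=\lceil2\beta^{-1}\ln(1/\sigma)\rceil$ steps.

Record the procedure as a word in the alphabet $\{0,1,\dots,n\}$, writing $0$ or the index of the selected point. There are at most $(n+2)^h$ words. For a fixed word the final set depends only on the sample points named in the word. Given these points, if the set has measure at most $2\sigma$, it contains $j$ or more of the other points with probability at most $(2K)^j/j!$. This is at most $2^{-j}$ for $j\gs12K$. Take $j=\lceil12K+2h\log_2(n+2)\rceil$. By the union bound, with probability tending to $1$ every anticlique has at most $j+h=K^{1+o(1)}$ points.

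\textit{Balls.} The smallest ball containing a finite subset of $\R^d$ is the smallest ball containing some at most $d+1$ of its points. So it suffices to consider the at most $(n+1)^{d+1}$ balls of radius $r$ whose centres are determined in this way. Each of the other sample points falls into such a ball with probability at most $1/n$. Hence $d^2$ or more of them do so with probability at most $1/(d^2)!$. Since $\ln n=O(d)$, with probability tending to $1$ every ball of radius $r$ contains at most $d^2+d$ sample points. Thus at least $n/(d^2+d)$ balls are needed.
\end{proof}

\section{Generalization to arbitrary measures and sets}
\label{sec:general}

\begin{thm}
Let $1/\sqrt2<r<1$ and $\eps>0$, and let $\gamma_\pm$ be given by~(\ref{eq:gamma}). There is $c=c(r,\eps)>0$ such that every Borel probability measure on $H$ with $e(H,H)\gs p$ satisfies
$$
Q(r)\gs c\,p^{\gamma_+(r)+\eps}.
$$
Conversely, for every sufficiently small $p>0$ there is a compactly supported probability measure with $e(H,H)\gs p$ for which every $2r$-cluster has measure at most $p^{\gamma_-(r)-\eps}$.
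\label{th:measure}
\end{thm}
\begin{proof}
The conditions on the radius in Statements~\ref{st:neighbours} and~\ref{st:pair} are strict. So there is $r'<r$ such that $Q(r')\gs c\,p^{\gamma_+(r)+\eps}$ for all finitely supported measures of mass at most $1$ with $e(H,H)\gs p$.

Take $\zeta>0$ with $(1+2\zeta)r'+\zeta\ls r$. Given $\mu$, restrict it to a compact set $S$ with $e(S,S)\gs p/2$. Move each point by at most $\zeta$ to a finite net, and then contract the space by the factor $1+2\zeta$. Short edges stay short. The preimage of a ball of radius $r'$ lies in a ball of radius $r$. This proves the first assertion.

For the second, apply the first part of Statement~\ref{st:example} with $g$ close to $\gamma_-(r)$. Since $\ln K$ is proportional to $d$, we can choose $d$ so that $e(H,H)\gs p$ and $K=p^{-1+o(1)}$.
\end{proof}

\begin{thm}
If $k\gs2$ and $r\ls1/\sqrt2$, then $N(k,r)=\infty$. If $1/\sqrt2<r<1$, then $N(k,r)$ is finite for all $k$, and
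$$
\gamma_-(r)\ls\liminf_{k\to\infty}\frac{\ln N(k,r)}{\ln k}\ls\limsup_{k\to\infty}\frac{\ln N(k,r)}{\ln k}\ls\gamma_+(r).
$$
\label{th:cover}
\end{thm}
\begin{proof}
The first assertion follows from Statement~\ref{st:threshold}. The lower bound follows from the second part of Statement~\ref{st:example}, since $N(k,r)$ is nondecreasing in $k$.

Let $X$ be finite and have no anticlique of order $k+1$. By the Motzkin--Straus theorem \cite{MS}, every probability measure on $X$ has $e(X,X)\gs1/k$. Let $r'$ be as in the previous proof. Statement~\ref{st:net} applies with $\delta=ck^{-\gamma_+(r)-\eps}$. So $X$ is covered by $N=\lfloor C(r,\eps)k^{\gamma_+(r)+2\eps}\rfloor$ balls of radius $r$.

Now let $X$ be arbitrary. By compactness of $\{1,\dots,N\}^X$, it splits into $N$ classes such that every finite subset of a class lies in a ball of radius $r$. For $x$ in one class the balls $B(x,r)$ are weakly compact and have the finite intersection property. A common point of these balls is the centre of a ball of radius $r$ containing the class.
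\end{proof}

For example, $k^{2+o(1)}$ balls of radius $0.777$ always suffice. For radius $0.757$ they do not: take $g=2$ and $\lambda=1/4$ in~(\ref{eq:lambda}). The lower bound of Theorem~\ref{th:cover} concerns balls; unlike that of Theorem~\ref{th:measure}, it is not claimed for arbitrary $2r$-clusters.

Theorem~\ref{th:measure} also applies when anticliques are only rare, as in \cite{P1}. Suppose that $k+1$ independent points form an anticlique with probability at most $\beta$. Conditioned on any set of measure greater than $(2\beta)^{1/(k+1)}$, this probability is below $1/2$, so a short edge has probability at least $1/(k(k+1))$. Removing heavy balls one after another, we cover all but measure $\max\{\eps,(2\beta)^{1/(k+1)}\}$ by $C(k,r)\ln(2/\eps)$ balls of radius $r$, for any $0<\eps<1$. No assumption on distances in $(1,3]$ is needed, although the balls need not be separated.

\section{Application to hierarchical cluster structures}

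Call a finite set \textit{$D$-equilateral} if its nonzero distances differ by a factor of at most $D$. The next statement is in the spirit of the polynomial Ramsey bounds for stable graphs \cite{MaS}.

\begin{state}
Let $D>1$. There is $a\in(0,1]$ such that every $3$-equilateral set of $n$ points in $H$ has a $D$-equilateral subset of at least $n^a$ points. Moreover, for any positive weights $w_i$ on the points with $\sum w_i=1$, some $D$-equilateral subset $I$ satisfies $\sum_{i\in I}w_i^{a/4}\gs1$.
\label{st:equilateral}
\end{state}
\begin{proof}
We may assume that $n\gs2$ and that the distances lie in $[1,3]$. Choose $0<\delta<1/2$ with $1+2\sqrt\delta\ls D^2(1-\delta)^2$, and put $r^2=1/(2(1-\delta))$. By Theorem~\ref{th:cover} and Jung's theorem there is $t$ with $N(k,r)\ls k^t$ for all $k\gs1$. Choose an integer $J$ with $9(1-\delta)^J<1/4$, and put $k=\lceil n^{1/(tJ)}\rceil-1$.

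Consider a subset lying in a ball of radius $R$. Either it has $k+1$ points with squared distances greater than $2(1-\delta)^2R^2$, or a fraction $k^{-t}$ of it lies in a ball of radius $R\sqrt{1-\delta}$. Start from $R=3$ and iterate. The second case cannot occur $J$ times, because $nk^{-tJ}>1$. So the first case occurs. Rescale and translate so that its $k+1$ points lie in $B(0,1)$. Their pairwise inner products are at most $2\delta$.

Let $x$ be one of these points, and suppose that $j\gs1$ others have inner product less than $-2\sqrt\delta$ with $x$. The squared norm of their centroid lies between $4\delta$ and $1/j+2\delta$, so $j\ls1/(2\delta)$. Greedy selection therefore leaves at least $(k+1)/(1+1/(2\delta))$ points with squared distances in $[2(1-\delta)^2,\,2+4\sqrt\delta]$. They are $D$-equilateral. Any two points are also $D$-equilateral, so the constant factor can be absorbed into the exponent $a$.

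Now let $w_1\gs w_2\gs\dots$, put $u=1-w_1$, and suppose that the weighted assertion fails. The first two points give $w_2^{a/4}<1-w_1^{a/4}\ls u$, so $w_2<u^4$. The unweighted assertion for the first $i$ points gives $i^aw_i^{a/4}<1$, so $w_i<i^{-4}$. Hence
$$
u=\sum_{i\gs2}w_i\ls\sum_{i\gs2}\sqrt{w_2w_i}<u^2\sum_{i\gs2}i^{-2}<u,
$$
a contradiction.
\end{proof}

To combine the scales we follow the weighted induction of \cite{BLMN} and use the following result of that paper. For every $L>1$ there is $b>0$ such that every $n$-point metric space has a subset of at least $n^b$ points with this structure. Its points are the leaves of a rooted tree. The internal vertices carry labels $\Delta(v)>0$, which decrease by a factor of at least $L$ from parent to child. Two leaves with least common ancestor $v$ are at distance between $\Delta(v)/3$ and $\Delta(v)$.

\begin{thm}
For every $D>1$ there is $c(D)>0$ such that every $n$-point subset of $H$ contains a set $Y$ of at least $n^{c(D)}$ points carrying an ultrametric $\rho$ with
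$$
\|x-y\|\ls\rho(x,y)\ls D\|x-y\|,\qquad x,y\in Y.
$$
\label{th:ultra}
\end{thm}
\begin{proof}
Choose $D'>1$ and $L>6$ with $D'(L+6)/(L-6)\ls D$. Take the tree described above, and let $a$ be given by Statement~\ref{st:equilateral} for $D'$. At each internal vertex $v$ choose one leaf below each child. These representatives form a $3$-equilateral set. Weight each of them by the fraction of the leaves below $v$ that lie below its child. Keep only the children in the subset $I$ given by Statement~\ref{st:equilateral}. By induction from the leaves, a subtree with $m$ leaves retains at least $m^{a/4}$ of them. So the set $Y$ of retained leaves has at least $n^{ab/4}$ points.

Replacing two representatives at $v$ by other leaves below the same children changes their distance by at most $2\Delta(v)/L$, that is, by a fraction at most $6/L$. Hence the distances between points of $Y$ with least common ancestor $v$ differ by a factor of at most $D$. On these pairs let $\rho$ be the largest of these distances. This value lies in $[\Delta(v)/3,\Delta(v)]$, so it decreases from each vertex to its descendants. Therefore $\rho$ is an ultrametric.
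\end{proof}

\end{document}
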